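# On the Undecidability of Delay-Independent Stability in Networks with Interleaved Regulators and Nonideal Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved regulators, as in IEEE TSN Asynchronous Traffic Shaping, reshape many flows in one FIFO queue. Thomas and Le Boudec showed that small clock errors can make their delay unbounded. They also showed that this is prevented by a cascade, which raises the rate and the burst of each flow at each hop. We ask how far this sufficient condition can be relaxed in feed-forward networks. We call a configuration stable if delays are bounded for all admissible clocks, all conforming traffic and all FIFO elements of bounded delay. If the bursts are cascaded and routes never separate and meet again, we characterize stability exactly, by one linear program per regulator. If only the rates are cascaded and routes may meet again, we prove that stability is undecidable. This holds with one-packet bursts and paths of at most seven hops, in networks that are all stable with ideal clocks. It holds for any fixed rational clock parameters with stability bound $1<\rho\le1.01$ and a positive timing-jitter bound (non-synchronized networks) or time-error bound (synchronized networks). If a bound on the element delays is given in binary, the problem is still coNEXPTIME-hard.

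## I. Introduction

Time-sensitive networks reshape flows at every hop, so that burstiness does not accumulate. An interleaved regulator (IR) does this for a whole aggregate with a single queue [2]. With ideal clocks, an IR that follows a FIFO element and restores the flows' input contracts adds nothing to the worst-case delay [3].

Thomas and Le Boudec [1] showed that real clocks break this property, even under tight synchronization. Their remedy is the *rate and burst cascade*. Each regulator multiplies the previous rate by the clock-stability bound and adds a jitter allowance to the previous burst. The rate half of this rule comes from the draft IEEE standard, and the burst half was added in [1]. For per-flow regulators they also found a method, ADAM, that needs no cascade. They could not extend it to IRs.

The best possible improvement of the cascade would be a test that accepts exactly the stable configurations. We look for such a test by relaxing each half of the rule in turn. Stability is *delay-independent*, as is the guarantee of the cascade: it must hold whatever the finite delay bounds of the FIFO elements. Our contributions, all for feed-forward networks, are the following.

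- We keep the burst cascade and allow arbitrary rates. For routes that do not reconverge, we give a necessary and sufficient condition for stability, together with a delay bound (Proposition 4).
- We keep the rate cascade and drop the burst cascade. For general routes, stability is then undecidable, with or without synchronization (Proposition 5). The clock errors may be arbitrarily small but must be nonzero, and the drift is at most 1%. Hence every sound, computable test rejects some stable configurations.
- We show that the same problem is coNEXPTIME-hard when a bound on the element delays is prescribed in binary (Proposition 6).

Sections II and III give related work and background, and Section IV gives the model. Section V provides three tools, which we apply in Sections VI and VII. Proofs are in the Appendix.

## II. Related Work

The IR is due to Specht and Samii [2], and its general theory to Le Boudec [3]. Unbounded delays have been exhibited with nonideal clocks [1], after packet elimination [4] and after other non-FIFO systems [5]. It is also shown in [5] that no service curve explains why an IR shapes for free. That result limits one technique, whereas Proposition 5 applies to every algorithm.

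On the positive side, Jiang [6] bounds the delay of an interleaved length-rate-quotient shaper when the ratios of arrival rate to shaping rate sum to at most one. Lübeck et al. [7] restore bounded delays in simulations by raising rates or bursts, and note that the smallest sufficient increase may be hard to find. We know of no earlier exact condition for a network of IRs.

For feed-forward networks of servers with piecewise-affine concave arrival curves and convex service curves, worst-case delays are computable [8], [9], though NP-hard under blind multiplexing [8]. Stability is undecidable for certain multiclass queueing networks with priorities [10]. In our networks there are no cycles and no priorities, and clock error is the only cause of instability.

Our reduction borrows three ideas. Flows that take turns to send two packets while their clocks run fast come from [1, Prop. 10]. Testing two words against each other in two ways goes back to Post [11]. Rewarding termination while charging for incorrect simulation is familiar from weighted automata [12], [13]. The difficulty here is to obtain such tests from per-flow rate limits that only loosen along each path.

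## III. Interleaved Regulators

A flow *conforms* to rate $r$ and burst $b$ if any consecutive packets of total length $L$ span a time of at least $(L-b)/r$. This is the leaky-bucket constraint [3, Thm 1].

Number the packets at an IR in order of arrival. Let packet $j$ belong to flow $f$ and arrive at time $a_j$. Its release time is [3]

$$d_j=\max\Big\{a_j,\ d_{j-1},\ \max_i\Big(d_i+\frac{L_{i,j}-b_f}{r_f}\Big)\Big\}.\tag{1}$$

Here $i$ ranges over the earlier packets of $f$, and $L_{i,j}$ is the total length of the packets of $f$ from $i$ to $j$ inclusive. Conforming traffic is not delayed.

We use the *shaping-for-free* theorem [3, Thm 5]. Suppose that all flows conform to the IR's parameters at the input of a FIFO element whose delay is at most $D$. Then the delay through the element and the IR together is at most $D$. Both this theorem and (1) hold on the IR's own clock.

## IV. System Model

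### A. Time Models

We use the models of [1]. A clock is a continuous, strictly increasing function of true time, and true time counts as a clock. In the *non-synchronized* model, any two clocks $h,h'$ satisfy

$$h(t)-h(s)\le\rho\,\big(h'(t)-h'(s)\big)+\eta\qquad(s\le t).\tag{2}$$

In the *synchronized* model they also satisfy $|h(t)-h'(t)|\le\Delta$. Such clocks are *admissible*. By (2), a delay that is bounded on one clock is bounded on all.

We treat both models together by setting

$$(\kappa,\xi,\zeta)=\begin{cases}(\rho,\eta,\eta)&\text{non-synchronized,}\\(1,\Delta,2\Delta)&\text{synchronized.}\end{cases}$$

**Numerical Application to TSN:** The values in [1] are $\rho=1.0002$, $\eta=4$ ns and, for tight synchronization, $\Delta=1\,\mu$s.

### B. Network Model

A *hop* $u$ is a FIFO element $S_u$ followed by an IR $\mathrm{Reg}_u$. Each flow has a source, a path of hops and a set of permitted packet lengths, none larger than any of its bursts. The union of the paths is acyclic. Sources and regulators are *devices*, and each has its own clock.

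A *configuration* assigns a rate and a burst to each flow at each of its devices. We write $r_{f,u},b_{f,u}$ for those of $f$ at $\mathrm{Reg}_u$. We write $r^-_{f,u},b^-_{f,u}$ for those at the device from which $f$ enters $S_u$.

A *trajectory* is a choice of admissible clocks, of source traffic that conforms on the source clocks, and of order-preserving delays in the elements. These delays are bounded by a constant that may depend on the trajectory. Simultaneous arrivals from different devices may be ordered arbitrarily.

**Definition 1.** A configuration is *stable* if packet delays are bounded in every trajectory.

The two halves of the cascade are

$$r_{f,u}\ge\kappa\,r^-_{f,u},\tag{R}$$

$$b_{f,u}\ge b^-_{f,u}+\zeta\,r^-_{f,u},\tag{B}$$

for all $f$ and $u$. Together they make the input of $S_u$ conform on the clock of $\mathrm{Reg}_u$, so they imply stability. This is the argument of [1, Prop. 6], and it applies in both models.

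## V. Toolbox

A *run* is a sequence of at least two consecutive packets of one flow $f$. If its total length is $L$, its *weight* is $(L-b_f)/r_f$. In a given packet order, a *chain* is a possibly empty list of runs, each starting at or after the last packet of the previous one. The weight of a chain is the sum of the weights of its runs.

**Proposition 1 (Release times).** *At an IR, $d_j$ is the maximum of $a_i+w$, over all $i\le j$ and all weights $w$ of chains that lie between packets $i$ and $j$.*

This is (1), unrolled. The next result says that clocks can gain $\xi$ at each handover between devices, and essentially no more.

**Proposition 2 (Clock gains).**

*(a) For admissible clocks $h,h_1,\dots,h_k$, not necessarily distinct, and instants $s_1\le t_1\le s_2\le\dots\le t_k$,*
$$\sum_{i=1}^k\big(h_i(t_i)-h_i(s_i)\big)\le\kappa\big(h(t_k)-h(s_1)\big)+(k+1)\xi .$$

*(b) Let $1<\rho\le2$, $\xi>0$ and $\tau=3\xi/(\rho-1)$. True time and any family of clocks $\kappa t+e_i(t)$ are admissible if each $e_i$ has values in $[0,\xi]$ and is $(\xi/\tau)$-Lipschitz.*

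The proof is in Appendix A. By (b), a clock can gain $\xi$ during each of a sequence of intervals and lose it in between, provided that the intervals and the pauses last at least $\tau$.

To build unstable trajectories, we repeat a finite *batch* of packets with period $\Theta$. A *timetable* of a device is an ordered list of its packets in the batch, with nondecreasing true times in $[0,\Theta]$.

**Proposition 3 (Periodic adversary).** *Consider the flows that cross a hop $v$. Suppose that their devices before $S_v$ have levels that increase by one along each path and are equal for devices feeding the same element. Give these devices timetables and admissible clocks $\kappa t+e(t)$, with each $e$ of period $\Theta$. Assume that:*

1. *each timetable, repeated with period $\Theta$, conforms on the clock of its device;*
2. *each regulator's timetable lists the packets in the order in which the preceding timetables bring them to its hop;*
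3. *the order in which the batch reaches $S_v$ contains a chain whose weight at $\mathrm{Reg}_v$ exceeds $\Theta$.*

*Then some trajectory with element delays at most $2\Theta$ has unbounded delay at $\mathrm{Reg}_v$.*

The proof is in Appendix B.

## VI. Networks Without the Rate Cascade

Routes are *non-reconverging* if two flows that both cross hops $u$ and $v$ follow the same path between them. Routes in a spanning tree have this property. For a flow $f$ that crosses $v$, let $U_{f,v}$ be the set of its hops up to and including $v$. Let $U_v$ be the union of these sets.

**Proposition 4 (Exact stability region).** *Assume non-reconverging routes and the burst cascade (B). In either time model, the configuration is stable if and only if every hop $v$ has a probability vector $(\lambda_u)_{u\in U_v}$ such that*

$$\frac{\kappa}{r_{f,v}}\le\sum_{u\in U_{f,v}}\frac{\lambda_u}{r^-_{f,u}}\qquad\text{for every flow $f$ that crosses $v$.}\tag{3}$$

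*In that case the delay through hop $v$ is at most $D_v+\sum_u\lambda_uG_u$. Here $D_v$ bounds the delay in $S_v$, and $G_u$ bounds the time from the input of $S_u$ to the input of $S_v$, with $G_v=0$. These times are all measured on the clock of $\mathrm{Reg}_v$. Condition (3) is necessary even without (B).*

The proof is in Appendix C. The choice $\lambda_v=1$ gives (R). If every flow has a private first hop, placing $\lambda$ on these hops gives a sum-of-ratios condition like that of [6]. In general, an IR may rely on any mixture of upstream hops, and on nothing else.

**Numerical Application to TSN:** Take a line of $n$ hops in the non-synchronized model, with cascaded bursts. One flow of source rate $r$ joins at each hop and continues to the end. As in ADAM, every regulator uses the same rate $Wr$.

Put $y_i=\rho-\sum_{u\ge i}\lambda_u$, so that $y_1=\rho-1$ and $y_{n+1}=\rho$. At the last hop, (3) reads $y_i\le(1-1/W)\,y_{i+1}$ for all $i$. Earlier hops impose weaker conditions. The line is therefore stable exactly when

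$$W\ge\frac1{1-(1-1/\rho)^{1/n}} .$$

For $\rho=1.0002$, this is a margin of 1.4% at two hops and 42% at seven. The cascade needs 0.14% at the seventh hop.

## VII. Networks Without the Burst Cascade

With TSN clocks, the non-synchronized increment in (B) is below one bit for flows slower than 250 Mb/s. One might expect that dropping it would change an exact test only slightly. For general routes, however, no exact test exists.

**Proposition 5 (Undecidability).** *Fix either time model, with rational parameters such that $1<\rho\le1.01$ and $\xi>0$. From a nondeterministic Turing machine $M$ one can compute, in polynomial time, a feed-forward network and a configuration with rational rates such that:*

1. *all packets have the same length, and every burst equals that length;*
2. *every path has at most seven hops, and (R) holds at every hop;*
3. *the configuration is unstable if and only if $M$ has a halting computation on the blank tape.*

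*Hence stability is undecidable for such configurations, and the stable ones are not recursively enumerable.*

The proof is in Appendix D. We give the idea here.

Many copies of one module feed a final IR. Its delay can grow only if it receives chains that are heavier than the time they take to arrive. The rates are chosen so that this requires four merge points in a module to be almost saturated.

A module carries two classes of flows, and the order of the packets in each class spells a word. Saturating the first two merge points forces the two words to be equal. The classes then take different routes and are interleaved again, with an arbitrary shift. Saturating the last two merge points forces each machine configuration in one word to be followed, in the other word, by a successor.

A small extra weight is attached to restarting from a halting configuration. If $M$ halts, this weight can be collected forever. If it does not, restarts require errors, and the errors cost more than the restarts earn.

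**Remark:** These networks are stable with ideal clocks, because rates never decrease along a path. They also become stable once (B) is added. They are designed for the proof and are not typical deployments.

The element delays in the unstable trajectory grow with the running time of $M$. When a delay bound is prescribed, we obtain hardness rather than undecidability.

**Proposition 6 (Prescribed delay bound).** *Fix a time model as in Proposition 5. Given a configuration with properties 1 and 2 and a number $D$ in binary, it is coNEXPTIME-hard to decide whether delays are bounded in every trajectory whose element delays are at most $D$.*

The proof is in Appendix E.

## VIII. Conclusion

With cascaded bursts and non-reconverging routes, the rate cascade can be replaced by an exact linear condition. With cascaded rates and general feed-forward routes, no algorithm can tell exactly when the burst cascade may be omitted. The small burst term of [1] thus turns an undecidable stability question into a guarantee.

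We have not determined whether stability without (B) is decidable for non-reconverging routes, or for prescribed element delays.

## Appendix

### A. Proof of Proposition 2

(a) In the non-synchronized model, add up (2) over the $k$ intervals. In the synchronized model, write the sum as
$$h_k(t_k)-h_1(s_1)+\sum_{i<k}\big(h_i(t_i)-h_{i+1}(s_{i+1})\big).$$
Each summand is at most $\Delta$, because $t_i\le s_{i+1}$. The first difference is at most $h(t_k)-h(s_1)+2\Delta$.

(b) Put $x=(\rho-1)/3\le1/3$. In the non-synchronized model, every clock advances over $[s,t]$ by at least $t-s$ and at most $\rho(t-s)+\eta$. This gives (2). In the synchronized model, clock speeds lie in $[1-x,1+x]$, and $(1+x)/(1-x)\le1+3x=\rho$. Any two clocks differ by at most $\Delta$. ∎

### B. Proof of Proposition 3

All other flows are silent. A device of level $i$ emits batch $k$ according to its timetable, shifted by $(k+i)\Theta$. Ties between batches are broken in batch order.

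To realize this, each element before hop $v$ holds a packet until the time at which its regulator is to emit it. These delays lie in $[0,2\Theta]$. They preserve order by assumption 2, and the regulators add no delay by assumption 1.

Let $S_v$ have no delay, and let $\mathrm{Reg}_v$ use true time. The first $k$ batches arrive within a time $k\Theta$ and contain a chain of weight $kw$, where $w>\Theta$. By Proposition 1, their last packet waits at least $k(w-\Theta)$. ∎

### C. Proof of Proposition 4

*Sufficiency.* Treat the hops in topological order, so that the $G_u$ are finite. Use the clock of $\mathrm{Reg}_v$. Let packet $j$ enter $S_v$ at time $t$. Take $i$ and a chain that attain $d_j$ in Proposition 1. We may assume that all its runs have positive weight.

Consider one of these runs, of flow $f$ and total length $L$. Let $\delta_u$ be its duration at the input of $S_u$, for $u\in U_{f,v}$. By the time model and (B),
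$$L\le b^-_{f,u}+r^-_{f,u}(\kappa\delta_u+\zeta)\le b_{f,v}+\kappa\,r^-_{f,u}\,\delta_u .$$
By (3), the weight $(L-b_{f,v})/r_{f,v}$ of the run is thus at most $\sum_{u\in U_{f,v}}\lambda_u\delta_u$.

Now fix $u$. The flows that cross both $u$ and $v$ share one FIFO path between them. Their runs therefore do not overlap at the input of $S_u$, and they pass there during $[a_i-D_v-G_u,\,t]$. This interval is nonempty, since $a_i\le a_j\le t+D_v$. Summing over the runs gives
$$d_j-a_i\le\sum_u\lambda_u\,(t-a_i+D_v+G_u),$$
which is the claimed bound on $d_j-t$.

*Necessity.* Suppose that (3) fails at $v$, and consider only the flows that cross $v$. By the minimax theorem and rescaling, there are $x_f\ge0$ with
$$\sum_{f:\,u\in U_{f,v}}\frac{x_f}{\kappa\,r^-_{f,u}}<1<\sum_f\frac{x_f}{r_{f,v}}\qquad\text{for all }u\in U_v .$$

The paths up to $v$ form a tree, which provides the levels. Order the flows by a depth-first traversal of this tree. The batch has $\lfloor x_f\Theta/\ell_f\rfloor$ packets of flow $f$, of a permitted length $\ell_f$. All upstream clocks are $\kappa t$.

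At the input of each $S_u$, give the flows successive slots in this order, of lengths $x_f\Theta/(\kappa r^-_{f,u})$. The slots fit in $[0,\Theta]$. In its slot, $f$ sends its packets $\ell_f/(\kappa r^-_{f,u})$ apart. Each device feeds only one element of the tree, so this defines timetables that satisfy assumptions 1 and 2 of Proposition 3.

At $\mathrm{Reg}_v$ the batch contains a chain of weight $\Theta\sum_fx_f/r_{f,v}-O(1)$. This exceeds $\Theta$ when $\Theta$ is large, whatever the bursts. ∎

### D. Proof of Proposition 5

All packets and bursts have length $\ell$. A rate $r$ then simply imposes a *spacing* $\ell/r$ between consecutive packets of a flow. Call a run of two packets a *pair*. Its weight is the spacing, and every chain can be split into a chain of pairs of the same total weight. From now on, chains consist of pairs.

#### D.1. From the machine to a graph

We may assume that $M$ has a one-way infinite tape and no move from its halting state. Write a configuration on a finite initial part of the tape as a word in which one letter also records the state. Let $\mathrm{Reach}$ be the set of configurations, of any length, that are reachable from the initial configuration of the same length.

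A *record* consists of an input word $\vdash x\dashv$ and an output word $\vdash y\dashv$ of equal length. In an *ordinary* record, $y$ follows from $x$ by one move. In a *reset* record, $x$ is halting and $y$ is initial. Number the letters, including the two delimiters, from 1 to $\sigma$.

A move changes at most two adjacent letters. Hence we can build, in polynomial time, a directed graph with a base vertex $o$ and an input and an output letter on each edge, such that:

- the walks from $o$ to their first return to $o$ spell exactly the records;
- edges leaving $o$ carry $(\vdash,\vdash)$, edges entering $o$ carry $(\dashv,\dashv)$, and no other edge carries a delimiter;
- some edges leaving $o$ are marked as *reset edges*, and a first-return walk spells a reset record exactly when it starts with one;
- there are no loops (the vertices remember the parity of the position).

Replace each edge $(s,s')$ by a path of four edges, called a *step*, with labels
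$$(0,0),\quad(s,s'),\quad(0,0),\quad(2\sigma+1-s,\ 2\sigma+1-s').$$
The first of the four inherits the reset mark, if any. From now on, edges and walks refer to this subdivided graph.

For a word $w$, define $\Phi(w)$ as follows. Erase the letters outside $\{1,\dots,\sigma\}$. Then count the factors (contiguous subwords) that equal $\vdash x\dashv$, or its mirror image, for some $x\in\mathrm{Reach}$. The function $\Phi$ is invariant under mirroring. At most one counted factor crosses any cut, so
$$0\le\Phi(ww')-\Phi(w)-\Phi(w')\le1.\tag{4}$$
In particular, deleting a letter changes $\Phi$ by at most 2.

**Lemma 1.** *If $M$ has no halting computation, a walk with input word $w$ and output word $w'$ uses at most $\Phi(w')-\Phi(w)+4$ reset edges.*

*Proof.* Cut the walk at its visits to $o$. After erasure, the only letter that can follow $\dashv$ is $\vdash$. Hence no mirror image is counted, and each counted factor lies within one piece.

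A complete ordinary piece contributes at least 0 to $\Phi(w')-\Phi(w)$. A complete reset piece contributes 1, because its $y$ is in $\mathrm{Reach}$ and its $x$ is not. There are at most two incomplete pieces. Each contributes at least $-1$ and has at most one reset edge. ∎

#### D.2. The network

The network consists of $K$ copies of a module. The copies share hop 7 and nothing else.

A module has *data flows* in two classes. Class $A$ has a *marker* $\mu_A$ and one flow $\alpha_e$ for each edge $e$. Class $B$ has a marker $\mu_B$ and flows $\beta_e$. The *type* of $\alpha_e$ is the input letter of $e$, and the type of $\beta_e$ is its output letter. There are also four *fillers* $g_A,g_B,z_A,z_B$. For $c\in\{A,B\}$, the paths are:

| Flows | Hops |
|---|---|
| data flows of class $c$ | $1,\ 2,\ 3c,\ 4,\ 5,\ 6,\ 7$ |
| $g_c$ | $1',\ 2,\ 3c,\ 4,\ 5,\ 6,\ 7$ |
| $z_A$ | $4',\ 5,\ 6,\ 7$ |
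| $z_B$ | $5',\ 6,\ 7$ |

The hop numbers provide the levels for Proposition 3.

Choose an integer $H$ and give the edges and vertices distinct integer labels $\iota(\cdot)$ in $[0,H/4]$. Define four integer weights on the data flows:

| | $\mu_A$ | $\mu_B$ | $\alpha_e$ of type $s$ | $\beta_e$ of type $s$ |
|---|---|---|---|---|
| $\pi_1$ | 1 | 1 | 5 if $s=0$, else 2 | 5 if $s=0$, else 2 |
| $\pi_2$ | 1 | 1 | $1+3s$ | $1+3s$ |
| $\pi_5$ | $34H$ | $10H$ | $11H+\iota(e)$ | $13H-\iota(e)$ |
| $\pi_6$ | $10H$ | $34H$ | $11H+\iota(\mathrm{tail}\,e)$ | $13H-\iota(\mathrm{head}\,e)$ |

Normalize them by
$$\hat\pi_1=\frac{\pi_1}{18},\qquad\hat\pi_2=\frac{\pi_2}{6\sigma+11},\qquad\hat\pi_5=\frac{\pi_5}{272H},\qquad\hat\pi_6=\frac{\pi_6}{272H}.$$

Let $p_u(f)$ be the spacing of $f$ at the device from which it *enters* hop $u$. With $\varepsilon=1/(8(6\sigma+11))$, set:

| Hop entered | data flows | $g_A,g_B$ | $z_A$ | $z_B$ |
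|---|---|---|---|---|
| first of the path | $Z\hat\pi_1+\xi$ | $Z$ | $Z$ | $Z$ |
| 2 | $Z\hat\pi_2/28$ | $27Z/28$ | | |
| $3A,3B$ | $3p_2/4$ | $3p_2/4$ | | |
| 4 | $p_2/2$ | $p_2/2$ | | |
| 5 | $\varepsilon Z\hat\pi_5$ | $Z/4$ | $(\frac12-\varepsilon)Z$ | |
| 6 | $\varepsilon^2Z\hat\pi_6$ | $Z/6$ | $Z/6$ | $(\frac12-\varepsilon^2)Z$ |

Here $Z$ is the least multiple of $\xi$ such that $Z\ge20\tau$ and every entry is at least $200\xi$.

It remains to configure $\mathrm{Reg}_6$ and $\mathrm{Reg}_7$. For a vector $n=(n_f)$ of pair counts in a module, we define twelve linear forms.

- The six *primary* forms are $n_f$ for each filler $f$, and $\sum\hat\pi_1(f)n_f$ over each class.
- The six *secondary* forms are $\sum\hat\pi_2(f)n_f$ over each class, $\sum\hat\pi_5(f)n_f$ and $\sum\hat\pi_6(f)n_f$ over all data flows, and $n_{\mu_A}/4$ and $n_{\mu_B}/4$.

Let $P(n)$ and $Q(n)$ be the averages of the primary and of the secondary forms. Let $R(n)$ be the sum of $n_{\alpha_e}$ over the reset edges $e$. The spacings $q(f)>0$ of $\mathrm{Reg}_7$ are defined by the identity
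$$\sum_fq(f)\,n_f=\frac Z{\kappa K}\Big((1-\omega)P(n)+\omega Q(n)+\omega^2R(n)\Big),\tag{5}$$
and those of $\mathrm{Reg}_6$ are $p_7=\kappa q$. Here $\omega=1/(4C)$, where $C\ge1$ is the constant of Lemma 2 below, which depends on neither $\omega$ nor $K$.

We have $p_7\le2Z/K$. Take the least $K\ge2$ with $2Z/K\le0.98\min_fp_6(f)$. The whole construction takes polynomial time.

Along every path, each spacing up to $p_7$ is at most $0.98$ times the previous one. So (R) holds before hop 7, and it holds with equality at hop 7.

Moreover, for $u\ne7$, Proposition 2(a) shows that packets of $f$ enter $S_u$ at least $(p_u(f)-2\xi)/\kappa\ge0.98\,p_u(f)$ apart on the clock of $\mathrm{Reg}_u$. Thus **every regulator except $\mathrm{Reg}_7$ shapes for free and has bounded delay.**

The *pattern* of a walk $e_1e_2\cdots$ is the sequence of flows
$$\mu_A\,\alpha_{e_1}\,\mu_B\,\beta_{e_1}\ \mu_A\,\alpha_{e_2}\,\mu_B\,\beta_{e_2}\cdots.$$
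In each step of a pattern, each class has total $\hat\pi_1$-weight 1 and total $\hat\pi_2$-weight 1. The three flows between successive $\mu_A$ have $\pi_5$-weight $34H$. The three between successive $\mu_B$ have $\pi_6$-weight $34H$. On the pattern of a closed walk of $N$ steps, all eight forms that involve data flows equal $N$.

#### D.3. If $M$ halts, the configuration is unstable

Take a halting computation of $t$ moves, on a tape of $t+1$ cells, followed by a reset. This gives a closed walk of $t+1$ records, each of $N_0=t+3$ steps. Repeat it $R=\lceil(N_0+1+K)/\omega^2\rceil$ times, and let $N$ be the total number of steps. The input and output words have the forms $XY$ and $YX$, where $X$ is the input word of the first record.

The batch of a module has two packets for each entry of the pattern of this walk, and $N+1$ packets of each filler. This gives one pair for each entry and $N$ pairs for each filler. On these pairs all twelve forms equal $N$, and $R(n)=R$.

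We define the timetables through the arrivals at each hop. Up to hop 6, durations are stated as $\kappa$ times true time. Clocks are $\kappa t$ unless stated otherwise.

*Hops $1'$, $4'$, $5'$.* Fillers arrive with spacing $Z$. Packets of $g_A$ and $g_B$ arrive together, with $g_A$ first.

*Hop 1.* The pairs of each class follow one another without pause, and a pair of $f$ lasts $Z\hat\pi_1(f)$. Class $B$ starts $N_0$ steps after class $A$, so the pairs that spell $Y$ coincide in the two classes. Order the four packets of coinciding pairs as $A,B,A,B$, before the packets of the next pairs.

Each source clock gains $\xi$ during each of its pairs and loses it before the next. The source therefore sees each pair last $p_1(f)$. The pause between two pairs of a flow is longer than a pair by at least $Z/18\ge2\xi$, so it also conforms. (For $\alpha_e$ and $\beta_e$, the pause contains a whole step, because the original graph has no loops.) Pairs and pauses last at least $Z/(18\kappa)\ge\tau$ of true time.

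*Hop 2.* The data arrive in the same order and with the same alignment, and a pair of $f$ now lasts $p_2(f)$. Each pause is at least as long as a pair of the same flow. After the data, $g_A$ and $g_B$ arrive together, with spacing $27Z/28$. The timetable of $\mathrm{Reg}_2$ reuses these times.

*Hops 4, 5, 6.* The data pairs arrive one after another in the order of the pattern. They are followed by the runs of $g_A,g_B,z_A,z_B$ in turn, for those fillers that cross the hop. At hop $u$, a pair of $f$ lasts $p_u(f)$, and the total is $NZ$. At hop 4 the pauses conform as they do at hop 2. At hop 5, each pause of $\mu_A$ equals its spacing, and each pause of another data flow contains a pair of $\mu_A$, which has the largest data spacing. Hop 6 is the same, with $\mu_B$.

All these timetables last at most $(N+N_0)Z$. Their periodic repetitions conform provided that
$$\kappa\Theta\ge(N+N_0+1)Z.\tag{6}$$

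*Hop 7.* Let $V$ be the largest $q$-weight of a chain in the batch of one module, in the order of hop 6. By (5),
$$\kappa KV\ge Z(N+\omega^2R).$$
On its own clock, $\mathrm{Reg}_6$ emits each packet at an offset equal to $\kappa$ times the largest $q$-weight of a chain that ends at or before that packet. This conforms to $p_7$ and takes local time $\kappa V$. Let the clock gain $\xi$ over this interval, which then lasts $V'=V-\xi/\kappa$ of true time.

The $K$ modules take turns, and we set $\Theta=KV'$. The choice of $R$ gives (6). Since $N\ge R\ge16K$, it also gives $\kappa V'\ge16Z$. Hence the turns and the pauses between them last at least $\tau$, and successive batches conform.

All clocks are admissible by Proposition 2(b). In each period, $\mathrm{Reg}_7$ receives a chain of weight $KV>\Theta$. Proposition 3 gives instability.

#### D.4. If $M$ does not halt, the configuration is stable

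Fix a trajectory and use the clock of $\mathrm{Reg}_7$. Let $D$ bound the time from the sources to the input of $\mathrm{Reg}_7$. Consider any chain between packets $i$ and $j$ at that regulator. Every packet from $i$ to $j$ passes each upstream point of its path within one window of length $\Lambda=a_j-a_i+D$. Put $N=\kappa\Lambda/Z+2$.

Fix a module, and call its pairs in the chain *chosen*. Let $n_f$ be the number of chosen pairs of $f$. Define
$$E_1=1+N-P(n),\qquad E_2=\frac16\sum_{L\text{ secondary}}\max\{0,\,N-L(n)\},\qquad E=E_1+E_2 .$$

**Lemma 2.** *If $M$ has no halting computation, then*
$$E_1\ge1,\qquad Q(n)\le N-E_2+CE_1,\qquad R(n)\le CE,$$
*where $C\ge1$ is the value of a fixed polynomial in $\sigma$, $H$ and $Z/\xi$.*

The lemma implies stability. With $\omega=1/(4C)$, the bracket in (5) is at most
$$N+1-(1-\omega)E_1+\omega(CE_1-E_2)+\omega^2C(E_1+E_2)\le N+1 .$$
Summing over the $K$ modules, the chain has weight at most $Z(N+1)/\kappa\le\Lambda+3Z$. By Proposition 1, no packet waits in $\mathrm{Reg}_7$ for longer than $D+3Z$.

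*Proof of Lemma 2.* Every constant hidden in $O(\cdot)$ below is bounded by a fixed polynomial in $\sigma$, $H$ and $Z/\xi$. The spacings $p_7$ and $q$ are never used.

Suppose that a chain at the input of $S_u$ lies within the window and splits into $k\ge1$ consecutive segments, each emitted by a single device. The $p_u$-weight of a segment is at most its duration on that device's clock. By Proposition 2(a) and $2\xi\le Z$,
$$p_u\text{-weight of the chain}\le(N-1)Z+(k-1)\xi.\tag{7}$$
We also use the fact that chosen pairs whose flows share their path from $u$ onwards form a chain at $S_u$.

**Step 1: the sources.** Join the chosen pairs of $f$ that share a packet into $k_f$ maximal *chosen runs*.

A filler has at least one unchosen pair between two chosen runs. Apply (7) at its first hop to all its pairs, from the first chosen one to the last. Then apply (7) at hop 1 to the chosen pairs of one class, with one segment for each run. We obtain
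$$n_f+k_f\le N\quad\text{for each filler,}$$
$$\sum\hat\pi_1(f)n_f+\frac\xi Z\sum(n_f-k_f)\le N\quad\text{for each class.}$$
Hence $E_1\ge1$, and every primary form lies in $[N-6E_1,N]$. There are $O(E_1)$ chosen filler runs, and $\sum(n_f-k_f)=O(E_1)$ over the data flows.

**Step 2: hops 1 and 2.** Data packets have the same order at $S_1$ and at $S_2$. Call it the *first order*. Let $I$ be any chain of chosen data pairs in this order, possibly mixing the two classes. We claim that
$$\hat\pi_1(I)\le N,\qquad\hat\pi_2(I)\le N+O(E_1).\tag{8}$$
The first bound is (7) at hop 1, with one segment for each pair.

For the second, call a chosen pair of $g_A$ *covered* if, at $S_{1'}$, it lies between the two ends of a chosen run of $g_B$. At most $2k_{g_B}$ chosen pairs of $g_A$ straddle such an end. The other uncovered chosen pairs of $g_A$, together with the chosen runs of $g_B$, form a chain at $S_{1'}$ with $O(E_1)$ segments. Since $n_{g_B}\ge N-6E_1$, (7) shows that there are $O(E_1)$ such pairs. So there are $N-O(E_1)$ covered pairs, and they form $O(E_1)$ runs.

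At $S_2$, a covered pair overlaps no chosen pair of class $A$, because they share their remaining path. It overlaps no chosen pair of class $B$ either, because it still lies inside a chosen run of $g_B$. Thus $I$ and the covered pairs form a chain at $S_2$ with $O(E_1)$ segments. By (7),
$$\tfrac1{28}\hat\pi_2(I)+\tfrac{27}{28}N\le N+O(E_1).$$
This proves (8).

**Step 3: hops 5 and 6.** A *gap* of $\mu_A$ is the set of chosen pairs between two successive chosen pairs of $\mu_A$, in the order at $\mathrm{Reg}_7$. Let $w$ denote the $\pi_5$-weight of the data pairs in a gap. Let $w_{\rm out}$ be the $\pi_5$-weight of the chosen data pairs, other than those of $\mu_A$, that lie in no gap.

By Step 1, all but $O(E_1)$ gaps contain no filler pair and are bounded by marker pairs that share no packet. In each such gap with $w<34H$, replace the contents by an unchosen pair of $\mu_A$ that lies there. For the flows that cross hop 5, the result is a chain at $S_5$. It has $O(E_1)$ segments, because only $z_A$ comes from a second device.

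The fillers contribute at least $(1-\varepsilon)Z(N-6E_1)$ to its weight. Each exceptional gap falls short of $34H$ by at most $34H$. So (7) gives
$$\sum_{\rm data}\pi_5(f)n_f+\sum_{\rm gaps}\max\{0,34H-w\}\le272HN+O(E_1).\tag{9}$$
Regrouping the left side gap by gap gives
$$68H\,n_{\mu_A}+\sum_{\rm gaps}\max\{0,w-34H\}+w_{\rm out}\le272HN+O(E_1).\tag{10}$$
The same argument at hop 6 gives (9) and (10) for $\mu_B$ and $\pi_6$.

By (8), (9) and (10), every secondary form is at most $N+O(E_1)$. This proves the bound on $Q(n)$.

Every secondary form is also at least $N-6E_2$. Substituting this in (9) and (10) gives, for each marker,
$$\sum_{\rm gaps}|w-34H|+w_{\rm out}=O(E).\tag{11}$$

**Step 4: the chosen pairs follow walks.** Call a gap *good* if $w=34H$. The data weights in a gap lie in $[10H,13H]$, so a good gap has exactly three data pairs. Each weight is within $H/4$ of $10H$, $11H$ or $13H$, and $10+11+13$ is the only way to write 34 as a sum of three terms from $\{10,11,13\}$. Therefore, up to order:

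- a good gap of $\mu_A$ holds $\mu_B,\alpha_e,\beta_e$ for one edge $e$;
- a good gap of $\mu_B$ holds $\mu_A,\alpha_{e'},\beta_e$ with $\mathrm{head}\,e=\mathrm{tail}\,e'$.

List the chosen data pairs in the order at $\mathrm{Reg}_7$. For both markers, delete the pairs counted in $w_{\rm out}$, and delete the gaps that are not good together with their bounding markers. The weights are positive integers, so by (11) this deletes $O(E)$ pairs and leaves $O(E)$ factors of the list.

In each factor, each marker occupies every fourth position. Suppose that the two markers were adjacent, away from the ends of the factor. The other two pairs of that period would lie in a common gap of each marker. They would then be $\alpha_e,\beta_e$ with $\mathrm{head}\,e=\mathrm{tail}\,e$, which is impossible. So the markers are two positions apart, and $\alpha$ and $\beta$ alternate between them.

After trimming $O(1)$ pairs from each end, every factor is thus the pattern of a walk or the mirror image of one.

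Let $w_c$ be the word of types of the chosen non-marker pairs of class $c$. Apply Lemma 1 to each factor, and use (4) and the mirror invariance of $\Phi$. This gives
$$R(n)\le\Phi(w_B)-\Phi(w_A)+O(E).\tag{12}$$

**Step 5: the two words nearly agree.** For $u\in\{1,2\}$ and a data packet $x$, let $t_u(x)$ be the largest $\pi_u$-weight of a chain of chosen data pairs, in the first order, that ends at or before $x$. The function $t_u$ is integer-valued and nondecreasing along the first order. Across a chosen pair of $f$ it increases by at least $\pi_u(f)$. By (8),
$$0\le t_1\le18N,\qquad0\le t_2\le(6\sigma+11)N+O(E).$$

The total $\pi_u$-weight of each class is within $O(E)$ of the corresponding upper bound. Call a chosen data pair of $f$ *exact* if, for both $u$, the function $t_u$ increases by exactly $\pi_u(f)$ from its first packet to the first packet of the next chosen pair of its class. The increase across an exact pair is then also exactly $\pi_u(f)$. By integrality, all but $O(E)$ chosen data pairs are exact.

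A *block* is a sequence of five successive exact pairs of one class, of the form
$$\text{type }0,\quad\text{marker},\quad\text{type }s\ne0,\quad\text{marker},\quad\text{type }0 .$$
Its *letter* is $s$, and its *position* is the value of $t_1$ at its first packet. Its first four pairs have $\pi_1$-weight 9, so positions within a class differ by at least 9. By Step 4, all but $O(E)$ chosen pairs of a class are among the first four pairs of a block. Each class therefore has at least $2N-O(E)$ blocks.

Match a block of class $A$ with a block of class $B$ when their positions differ by at most 4. This is an order-preserving matching. The blocks of one class have disjoint neighbourhoods of nine integers each, and these cover all but $O(E)$ integers of $[0,18N]$. So only $O(E)$ blocks are unmatched.

Take two matched blocks, with letters $s$ and $s'$. Their first pairs occupy $t_1$-intervals of length 5 that are offset by at most 4. Each of these pairs therefore starts, in the first order, before the other ends. Both have $t_2$-length 1, so the values of $t_2$ at their first packets differ by at most 1.

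The same holds for the fifth pairs, whose $t_1$-intervals are both shifted by 9. From the start of the first pair to the start of the fifth, $t_2$ increases by $4+3s$ in one block and by $4+3s'$ in the other. Hence $3|s-s'|\le2$, and $s=s'$.

So, after erasing the zeros, $w_A$ and $w_B$ become equal once $O(E)$ letters are deleted from each. By (4), $|\Phi(w_A)-\Phi(w_B)|=O(E)$. With (12), this gives $R(n)=O(E)$. Lemma 2 follows, and with it Proposition 5. ∎

### E. Proof of Proposition 6

Fix a language in NEXPTIME. For an input $x$, build a machine $M$ that writes $x$, runs the nondeterministic acceptor, and halts only on acceptance. If $x$ is in the language, $M$ has a halting computation of $t\le2^{\mathrm{poly}(|x|)}$ moves.

In Appendix D.3, $N$ is polynomial in $t$ and in the size of $M$. The batch of a module has $36N+4$ packets, and $q\le2Z/K$, so $\Theta\le2Z(36N+4)$. We can therefore write down, in polynomial time, a number $D$ that is at least $2\Theta$ whenever $x$ is in the language.

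In that case, Proposition 3 gives unbounded delay with element delays at most $D$. Otherwise the configuration is stable by Appendix D.4. ∎
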